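\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}

\title{Instance-Optimal Collaborative Learning in Kernel-based Bandits}
\author{Claude}
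\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distributed clients, each of which receives bandit feedback on a local function and is rewarded by a personalized mixture of the local functions of all clients. For the standard kernels, the worst-case regret of this problem grows at least as $T^{2/3}$. We characterize the regret instance by instance. For a general smooth kernel, we give a convex program whose value is the optimal regret at instances with nondegenerate optima. The characterization includes the exact leading constant when the local functions are drawn from a Gaussian process. It is locally minimax up to a constant factor when they have bounded RKHS norm. In every dimension, the value is of order $T^{\nu/(2\nu-1)}$ for Mat\'ern kernels with $\nu>2$, and of order $\sqrt T\log T/\log\log T$ for the Squared Exponential kernel. The policy that attains it communicates polylogarithmically many scalars.
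\end{abstract}

\section{Introduction}

\subsection{Kernel-based Bandits with Personalized Rewards}

In a kernel-based bandit, a learner maximizes an unknown function from noisy evaluations, and a known kernel describes the regularity of that function. \citet{SVZ} formulated a distributed version of this problem. Each of $K$ clients can evaluate only its own function $h_i$, while its reward $f_i$ mixes $h_i$ with the average of all the local functions. A client must therefore query points that are poor for itself but matter to others. They proposed the CEPE policy and gave nearly matching worst-case regret bounds, of order $T^{(2\nu+d)/(3\nu+d)}$ for Mat\'ern kernels in dimension $d$, and $T^{2/3}$ up to logarithmic factors for the Squared Exponential (SE) kernel.

Their lower bound hides a narrow bump, tuned to the horizon, in an otherwise flat reward. It does not say what altruistic exploration costs on a given problem, or where each client should carry it out. With finitely many arms, such questions are answered in terms of the gaps between the best arm and the others. \citet[Section~5]{SVZ} remark that bounds of this type do not carry over to a continuum, where the gaps vanish, and they turn to minimax bounds for that reason. This work develops the missing instance-dependent theory.

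\subsection{Main Contributions}

Once the rewards are roughly known, what the network needs from client $j$ is the gradient of $h_j$ at each of the $K$ personalized optima. We define a convex program that trades the error of a sampling rule for these gradients against the regret that client $j$ pays to execute it. Its value is denoted by $V_T(f)$.

We propose a policy, Targeted Altruistic Exploration (TALE), whose regret is asymptotically at most $V_T(f)$ (Theorem~\ref{thm:upper}). We then show that this cannot be improved (Theorem~\ref{thm:lower}). Under a Gaussian process (GP) prior, no policy achieves a smaller leading constant on any set of instances of positive probability. In the RKHS model of \citet{SVZ}, no policy gains more than a constant factor throughout a neighborhood of an instance. Both results hold for every nondegenerate kernel whose feature map has Lipschitz second derivatives, with no stationarity or eigendecay assumption. They also hold for all Mat\'ern kernels with $\nu>2$.

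For Mat\'ern kernels, the program separates into one term for each ordered pair of clients (Theorem~\ref{thm:kernels}):
\[
V_T(f)\sim T^{\frac{\nu}{2\nu-1}}\sum_{i\ne j}\Gamma_i\,w_{ij}^{\frac{2\nu}{2\nu-1}}\big(2\sigma^2\Delta_j(x_i^*)\big)^{\frac{\nu-1}{2\nu-1}}.
\]
Here $w_{ij}$ is the weight of $h_j$ in $f_i$, $\sigma^2$ is the noise variance, and $\Delta_j(x_i^*)$ is the loss of client $j$ at the optimum of client $i$. The constant $\Gamma_i$ depends on the kernel and on the local geometry at that optimum. The exponent is below $2/3$ and does not depend on $d$. For $\nu=5/2$ and $d=10$ it is $5/8$, whereas the guarantee for CEPE has exponent $6/7$. For the SE kernel, $V_T(f)=\Theta(\sqrt T\log T/\log\log T)$.

TALE communicates $(\log T)^{\cO(1)}$ scalars. For Mat\'ern kernels, the sparse variant S-CEPE of \citet{SVZ} communicates about $T^{d/(3\nu+d)}$.

\subsection{Related Work}

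Instance-dependent regret theory goes back to \citet{LR} and \citet{GL}. For personalized bandits with finitely many arms, \citet{SSY} conjectured a logarithmic lower bound, \citet{RVK} proved it for general weights, and \citet{SV} matched it up to an absolute constant. Our theorems are the counterpart of these results on a continuum. There the regret is polynomial, and it comes from locating the optima rather than from rejecting separated arms. \citet{PSZ} treat distributed kernel bandits in which all clients observe the same function, so that no altruism is needed.

For a single learner, the worst-case regret is $\sqrt{T\gamma_T}$ up to logarithmic factors, where $\gamma_T$ is the maximal information gain; see \citet{MS} and the references there. \citet{SJ} give instance-dependent bounds in the RKHS model. Under a smooth GP prior in one dimension, \citet{Sc} proved bounds of $\Omega(\sqrt T)$ and $\cO(\sqrt{T\log T})$. \citet{Iw} obtained $\tilde\cO(\sqrt T)$ in higher dimensions for sufficiently smooth kernels. We share with these two works the use of quadratic behavior near the maximizer. Comparing our lower bound with the upper bound of \citet{Sc} shows that, already for $d=1$, personalization raises the order of the regret on typical instances for both kernel families.

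Several ingredients are classical. A nondegenerate maximum of a $\nu$-smooth function can be found with loss $n^{-(\nu-1)/\nu}$ from $n$ queries \citep{Fa,PT}, and multi-stage designs attain this rate \citep{BGZ}. Our Mat\'ern exponent can be guessed by minimizing $n+Tn^{-(\nu-1)/\nu}$. The reduction of a design problem to an $\ell_1$ problem is due to \citet{El}, and our two-point argument follows the modulus-of-continuity method of \citet{DL}. What is new is a sharp characterization that holds against all adaptive policies and requires no knowledge of the rate of $V_T$.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

There are $K\ge2$ clients and a server, and the domain is $\cX=[0,1]^d$. At each time $t\le T$, client $i$ queries $x_{i,t}\in\cX$ and observes $h_i(x_{i,t})$ plus independent $\mathcal N(0,\sigma^2)$ noise. The horizon $T$ and the noise level $\sigma>0$ are known. Given known parameters $\alpha_i\in(0,1)$, the rewards and the regret are
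\[
f_i=\sum_{j=1}^Kw_{ij}h_j,\quad w_{ij}=\alpha_i\1\{i=j\}+\frac{1-\alpha_i}{K},\qquad
R_T=\sum_{i=1}^K\sum_{t=1}^T\big(\max f_i-f_i(x_{i,t})\big).
\]
We write $f=Wh$ and call $h$ an \emph{instance}. The matrix $W$ is invertible. Indeed, if $Wv=0$ and $\bar v$ is the mean of $v$, then $v_i=-\bar v(1-\alpha_i)/\alpha_i$, which forces $\bar v=0$. Communication is measured by the number of scalars that the clients broadcast through the server. Policies may be randomized and may depend on $T$.

Let $k$ be a known kernel with RKHS $\cH_k$ and feature map $\phi(x)=k(\cdot,x)$. We study the two standard models.
\begin{itemize}
\item[(F)] The instance is fixed and \emph{admissible}, meaning that $\|h_j\|_{\cH_k}\le B_j$ for known $B_j$. We multiply $k$ by a constant so that $\sum_jB_j^2=1$.
\item[(B)] The functions $h_1,\dots,h_K$ are independent centered GPs with covariance $k$.
\end{itemize}

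\begin{assumption}\label{as:kernel}
The map $\phi:\cX\to\cH_k$ is injective and has $\theta$-H\"older second derivatives for some $\theta\in(0,1]$. At every $x$, the vectors $\phi(x),\partial_1\phi(x),\dots,\partial_d\phi(x)$ are linearly independent. Either $\theta=1$, or $k$ is a Mat\'ern kernel with $\nu>2+\theta$.
\end{assumption}

This assumption is in force throughout. It holds with $\theta=1$ for every nonzero stationary kernel with a spectral density that has a finite sixth moment.

\subsection{Regular Instances}

Let $\|u\|_{C^2}$ be the largest of the suprema of $|u|$, $|\nabla u|$ and $\|\nabla^2u\|_{\rm op}$. For a tuple of functions, we take the maximum over its components.

Consider $g\in C^2(\cX)^K$ such that each $g_i$ has a unique maximizer $z_i$. A coordinate of $z_i$ is \emph{free} if it lies in $(0,1)$, and $P_i$ denotes the projection onto the free coordinates. Put
\[
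\Delta_i(x)=g_i(z_i)-g_i(x),\qquad H_i=-P_i\nabla^2g_i(z_i)P_i,\qquad G_i=H_i^{+},
\]
where $^+$ is the pseudo-inverse. We write $\Delta_i^g$ when the tuple must be specified, and $x_i^*$ for the maximizers of the true rewards $f$.

\begin{definition}
The tuple $g$ is \emph{regular} if the following hold.
\begin{enumerate}
\item Each $H_i$ is positive definite on the range of $P_i$, and $\partial_lg_i(z_i)\ne0$ for every non-free coordinate $l$.
\item Some $z_i$ is not a vertex of $\cX$, and every such $z_i$ differs from all $z_j$ with $j\neq i$.
\end{enumerate}
An instance $h$ is regular if $Wh$ is.
\end{definition}

\begin{lemma}\label{lem:generic}
The regular instances form an open set in $C^2$. In model (B), almost surely either $h$ is regular or all $K$ maximizers are vertices. The instances satisfying this alternative are also dense in $\cH_k^K$.
\end{lemma}

The proof is in Appendix~\ref{app:prelim}.

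\subsection{The Design Program}

Let $g$ be regular. An error $e$ in the gradient at $z_i$ costs client $i$ about $\frac12|G_i^{1/2}e|^2$ per step. The quantity that client $j$ has to estimate is therefore $L_jh_j$, where
\[
L_ju=\big(w_{ij}G_i^{1/2}\nabla u(z_i)\big)_{i\le K}\in\R^{Kd}.
\]
A \emph{rule} is a finitely supported map $a:\cX\to\R^{Kd}$, acting on functions by $au=\sum_xa(x)u(x)$. Let $\|L_j-a\|$ be the Hilbert--Schmidt norm of $L_j-a$ on $\cH_k$. Then $|(L_j-a)u|\le\|L_j-a\|\,\|u\|_{\cH_k}$. Moreover, $\E|(L_j-a)u|^2=\|L_j-a\|^2$ when $u$ is a centered GP with covariance $k$. For a horizon $\tau$ and a weight $\psi\ge0$, define
\begin{equation}\label{eq:program}
J_{j,\tau}(a;\psi)=\frac\tau2\|L_j-a\|^2+\sigma\sqrt{2\tau}\sum_x\psi(x)|a(x)|,\qquad
V_\tau(g)=\sum_{j=1}^K\inf_aJ_{j,\tau}\big(a;\sqrt{\Delta_j}\big).
\end{equation}
The first term is the cost of the bias of the rule. The second combines the cost of its variance with the regret of taking $\xi(x)$ samples at $x$, because
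\begin{equation}\label{eq:amgm}
\frac{\tau\sigma^2|a(x)|^2}{2\xi(x)}+\xi(x)\psi(x)^2\ \ge\ \sigma\sqrt{2\tau}\,\psi(x)|a(x)|,
\quad\text{with equality at }\ \xi(x)=\sigma\sqrt{\frac\tau2}\,\frac{|a(x)|}{\psi(x)}.
\end{equation}
We also use the value $\bar V_\tau(g)$ obtained by replacing $\sqrt{\Delta_j}$ in \eqref{eq:program} with
\[
\psi_j=\sqrt{\Delta_j}+\tau^{-1/6}.
\]
The added term keeps the designs short and protects them against errors in $z_j$.

\section{The TALE Policy}

\subsection{Algorithm Description}

TALE uses the parameters
\[
\ell=\log T,\quad \epsilon=\ell^{-4},\quad \eta=\epsilon^{1/\theta},\quad N=\big\lceil(\ell^2/\eta)^{2/\theta}\big\rceil,\quad S=\Big\lfloor\frac{3\ell}{4\log\ell}\Big\rfloor,\quad \tau_s=T\ell^{\,s-S}.
\]
Thus $T^{1/4}\le\tau_0\le\ell T^{1/4}$ and $\tau_S=T$.

\subsubsection{The epoch structure}

The policy starts with a \emph{pilot}. Each client queries every point of the grid $\{0,1/N,\dots,1\}^d$ exactly $\lceil T^{1/3}\rceil$ times and broadcasts the sample means. Let $I_N$ be the linear operator that interpolates grid values by tensor-product quadratics on blocks of $3^d$ adjacent points, and glues the pieces with a smooth partition of unity at scale $1/N$. Applying $I_N$ to the means of client $j$ gives $\tilde h_j$. The first \emph{surrogate} for the rewards is $g^{(0)}=\tilde f=W\tilde h$.

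The pilot is followed by $S$ exploration epochs, and epoch $s$ produces a surrogate $g^{(s)}$. After epoch $S$, or as soon as a surrogate is not regular, each client queries a maximizer of its surrogate for the remaining time.

\subsubsection{Query policy}

In epoch $s$, the quantities $z_i,G_i,L_j,\psi_j$ are computed from $g^{(s-1)}$ with $\tau=\tau_s$. Client $j$ takes a rule $a_j$ whose objective $J_{j,\tau}(a_j;\psi_j)$ is within $1$ of the infimum. To be definite, it takes the first such rule in a fixed list of the rules with rational points and coefficients.

Let $\xi_j$ be the allocation that gives equality in \eqref{eq:amgm}, and let $|\xi_j|$ be its total mass. The client queries $n_j=\lceil|\xi_j|\rceil$ independent points $X_{j,n}$ with law $\xi_j/|\xi_j|$ and observes $y_{j,n}$. It then queries $z_j$ until all clients have finished.

\subsubsection{Communication protocol}

At the end of the epoch, client $j$ broadcasts the vector
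\begin{equation}\label{eq:report}
\hat L_j=(L_j-a_j)\mu_j+a_j\tilde h_j+\frac{|\xi_j|}{n_j}\sum_{n=1}^{n_j}\frac{a_j(X_{j,n})}{\xi_j(X_{j,n})}\big(y_{j,n}-\tilde h_j(X_{j,n})\big),
\end{equation}
with the last term omitted if $a_j=0$. In model (F), $\mu_j=0$. In model (B), $\mu_j$ is the GP posterior mean of $h_j$ given the observations that client $j$ made before the epoch.

The $i$th block $q_i$ of $\sum_j\hat L_j$ estimates $G_i^{1/2}\nabla f_i(z_i)$. The new surrogate is a linear tilt of the pilot estimate:
\begin{equation}\label{eq:tilt}
g_i^{(s)}(x)=\tilde f_i(x)+b_i\cdot x,\qquad b_i\in\operatorname*{arg\,min}_{|b|\le\eta}\big|G_i^{1/2}(\nabla\tilde f_i(z_i)+b)-q_i\big|.
\end{equation}

\begin{algorithm}[h]
\caption{Targeted Altruistic Exploration (TALE) at client $j$, stopped at time $T$}
\begin{algorithmic}
\STATE Run the pilot and compute $g^{(0)}$
\FOR{$s=1,\dots,S$, as long as $g^{(s-1)}$ is regular}
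\STATE Compute $a_j$ and $\xi_j$ from $g^{(s-1)}$ at horizon $\tau_s$
\STATE Query $n_j$ points drawn from $\xi_j/|\xi_j|$, then query $z_j$ until all clients finish
\STATE Broadcast \eqref{eq:report} and compute $g^{(s)}$ by \eqref{eq:tilt}
\ENDFOR
\STATE Query a maximizer of the $j$th component of the last surrogate
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

\begin{theorem}\label{thm:upper}
TALE communicates $(\log T)^{\cO(1)}$ scalars in $\cO(\log T/\log\log T)$ rounds. Its regret satisfies the following.
\begin{enumerate}
\item[(a)] In model (F), let $h^T$ be admissible instances that converge in $C^2$ to a regular instance; a constant sequence is allowed. Then, on $h^T$,
\[
\E R_T\le(1+o(1))\,V_T(Wh^T).
\]
\item[(b)] In model (B), let $\cA$ be any Borel set of regular instances with positive prior probability. Then, for every $m>0$,
\[
\limsup_{T\to\infty}\E\Big[\min\Big\{\frac{R_T}{V_T(f)},m\Big\}\,\Big|\,h\in\cA\Big]\le1.
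\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
By \eqref{eq:amgm}, the regret of epoch $s$ plus $\tau_s$ times the loss of the new maximizers is on average about $\bar V_{\tau_s}(g^{(s-1)})$. The main step compares this plug-in value with $V_{\tau_s}(f)$, to first order and without knowing its rate. We first show that a near-optimal rule can be moved away from the client's own maximizer at negligible cost. We then show that such a rule can be transferred to a nearby instance. These two facts give a contracting recursion in which only the last epoch matters. Appendix~\ref{app:upper} has the full proof.
\end{proof}

\begin{remark}
In model (F), a worst-case guarantee can be retained as well. Let $\mathcal K_n$ be the set of admissible instances at $C^2$-distance at least $1/n$ from the non-regular ones. This set is compact in $C^2$. By part (a) and Lemma~\ref{lem:bounds}, $\E R_T\le T^{2/3}$ on $\mathcal K_{n(T)}$ if $n(T)\to\infty$ slowly enough. After the pilot, continue with TALE if $\tilde h$ is at distance at least $\eta+1/n(T)$ from the non-regular instances, and run CEPE otherwise. By Lemma~\ref{lem:pilot}, part (a) still holds, and the worst-case expected regret exceeds that of CEPE by $\cO(T^{2/3})$.
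\end{remark}

\section{Regret for Mat\'ern and Squared Exponential Kernels}

Write the Mat\'ern kernel as
\[
k(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}\rho(\omega)\,d\omega,\qquad \rho(\omega)=c_k(\kappa^2+|\omega|^2)^{-\nu-d/2}.
\]
For a vector-valued linear functional $M$, put $\hat M(\omega)=M(e^{\mathrm i\omega\cdot})$ and $\|M\|_0^2=c_k\int|\hat M(\omega)|^2|\omega|^{-2\nu-d}d\omega$. Given regular rewards $f$, let $\cC_i$ be the tangent cone of $\cX$ at $x_i^*$, and let $D_iu=G_i^{1/2}\nabla u(0)$. Define
\[
\Gamma_i=\inf_b\Big\{\tfrac12\|D_i-b\|_0^2+|b|(\cC_i)\Big\},
\]
where $b$ ranges over finite $\R^d$-valued measures on $\cC_i$ and $|b|$ is the total variation.

\begin{theorem}\label{thm:kernels}
Let $f$ be regular.
\begin{enumerate}
\item[(a)] For the Mat\'ern kernel with $\nu>2$, set $\beta=\nu/(2\nu-1)$. Then
\[
\lim_{T\to\infty}T^{-\beta}V_T(f)=\sum_{i\ne j}\Gamma_i\,w_{ij}^{2\beta}\big(2\sigma^2\Delta_j(x_i^*)\big)^{1-\beta}\in(0,\infty).
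\]
Both $T^{-\beta}V_T(g)$ and $T^{-\beta}\bar V_T(g)$ have this same limit when $T\to\infty$ and $g\to f$ in $C^2$.
\item[(b)] For the SE kernel, $V_T(f)=\Theta(\sqrt T\log T/\log\log T)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:kernels}. In the Mat\'ern case it also describes the exploration: client $j$ samples at scale $T^{-1/(4\nu-2)}$ around the optima of the other clients. The terms with $i=j$ are absent from the limit. To first order, all of the regret is thus due to the clients' dependence on one another's observations.

\section{Regret Lower Bound}

\begin{theorem}\label{thm:lower}
Consider any policy, with unrestricted communication.
\begin{enumerate}
\item[(a)] In model (F), let $h$ be regular with $r:=\min_j(B_j-\|h_j\|_{\cH_k})>0$. There are admissible instances $h^T\to h$ in $C^2$ on which
\[
\liminf_{T\to\infty}\frac{\E R_T}{V_T(Wh^T)}\ge\frac{r^2}{55K^2d}.
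\]
\item[(b)] In model (B), let $\cA$ be any Borel set of regular instances with positive prior probability. Then
\[
\lim_{m\to\infty}\liminf_{T\to\infty}\E\Big[\min\Big\{\frac{R_T}{V_T(f)},m\Big\}\,\Big|\,h\in\cA\Big]\ge1.
\]
In particular, $\limsup_T\E[R_T\mid h]/V_T(f)\ge1$ for almost every regular $h$.
\end{enumerate}
\end{theorem}

The policy in part (b) may be designed for the set $\cA$, however small that set is. By Theorem~\ref{thm:upper}(b), TALE attains the bound on all such sets simultaneously.

\begin{proof}[Proof sketch]
For (a), a separating hyperplane for \eqref{eq:program} gives a perturbation of $h_j$ that moves some client's optimum and that client $j$ cannot detect cheaply. For (b), we condition on all the data at time $T$. The regret splits into the loss of the final posterior maximizers and the loss of the actual queries relative to them. The first part is governed by a posterior variance, which depends only on where the queries were made. The conditional regret is therefore at least, to first order, the value of \eqref{eq:program} at the posterior mean. We then transfer this value to the true instance. Appendix~\ref{app:lower} has the full proof.
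\end{proof}

\section{Conclusion}

On regular instances, the regret of personalized collaborative learning is the cost of estimating each client's gradient at the optima of all clients. The program \eqref{eq:program} computes this cost, and TALE attains it with little communication.

The results are asymptotic in $T$ for fixed $K$ and $d$, and the exact constant is established for the truncated regret ratio under the GP prior. We have not determined the exact constant in the RKHS model. Nor have we treated Mat\'ern kernels with $\nu\le2$, instances whose maximizers are all vertices, or the computational cost of solving \eqref{eq:program}.

\begin{thebibliography}{99}
\bibitem[Belitser et~al.(2012)]{BGZ} E.~Belitser, S.~Ghosal and H.~van Zanten. Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. \emph{Ann. Statist.}, 40, 2012.
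\bibitem[Donoho and Liu(1991)]{DL} D.~Donoho and R.~Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19, 1991.
\bibitem[Elfving(1952)]{El} G.~Elfving. Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.}, 23, 1952.
\bibitem[Fabian(1967)]{Fa} V.~Fabian. Stochastic approximation of minima with improved asymptotic speed. \emph{Ann. Math. Statist.}, 38, 1967.
\bibitem[Graves and Lai(1997)]{GL} T.~Graves and T.~L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.}, 35, 1997.
\bibitem[Iwazaki(2025)]{Iw} S.~Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. \emph{NeurIPS}, 2025.
\bibitem[Kim and Pollard(1990)]{KP} J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Ann. Statist.}, 18, 1990.
\bibitem[Lai and Robbins(1985)]{LR} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 6, 1985.
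\bibitem[Ma and Scarlett(2026)]{MS} C.~Ma and J.~Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
\bibitem[Pavlovic et~al.(2024)]{PSZ} N.~Pavlovic, S.~Salgia and Q.~Zhao. Order-optimal regret in distributed kernel bandits using uniform sampling with shared randomness. arXiv:2402.13182, 2024.
\bibitem[Polyak and Tsybakov(1990)]{PT} B.~Polyak and A.~Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.}, 26, 1990.
\bibitem[R\'eda et~al.(2022)]{RVK} C.~R\'eda, S.~Vakili and E.~Kaufmann. Near-optimal collaborative learning in bandits. \emph{NeurIPS}, 2022.
\bibitem[Salgia et~al.(2022)]{SVZ} S.~Salgia, S.~Vakili and Q.~Zhao. Collaborative learning in kernel-based bandits for distributed users. arXiv:2207.07948, 2022.
\bibitem[Scarlett(2018)]{Sc} J.~Scarlett. Tight regret bounds for Bayesian optimization in one dimension. \emph{ICML}, 2018.
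\bibitem[Shekhar and Javidi(2022)]{SJ} S.~Shekhar and T.~Javidi. Instance dependent regret analysis of kernelized bandits. \emph{ICML}, 2022.
\bibitem[Shi et~al.(2021)]{SSY} C.~Shi, C.~Shen and J.~Yang. Federated multi-armed bandits with personalization. \emph{AISTATS}, 2021.
\bibitem[Shidani and Vakili(2024)]{SV} A.~Shidani and S.~Vakili. Optimal regret bounds for collaborative learning in bandits. \emph{ALT}, 2024.
\end{thebibliography}

\appendix

\section{Preliminary Lemmas}\label{app:prelim}

Fix a regular tuple $f^\circ$. Constants $c,C>0$ may depend on $f^\circ$ and on the model. The symbol $o(1)$ refers to the limit in which the horizons tend to infinity and the tuples involved tend to $f^\circ$ in $C^2$. Our statements hold along all such sequences. They are therefore uniform over tuples within any vanishing distance of $f^\circ$.

We use one standard fact about model (B). Given the history of any policy, the $h_j$ are independent GPs. Their means and covariances are given by the usual regression formulas applied to each client's own data, as if the queries had been fixed in advance. This holds because the policy contributes to the likelihood only factors that do not involve $h$.

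\subsection{Geometry near the maximizers}

\begin{lemma}\label{lem:geometry}
All tuples $g,g'$ in some $C^2$-neighborhood of $f^\circ$ are regular, and their maximizers lie in the same open faces of $\cX$ as those of $f^\circ$. Fix a client and drop its index. For $x\in\cX$, put $v=P(x-z)$ and $n=(I-P)(x-z)$.
\begin{enumerate}
\item[(i)] $c(|v|^2+|n|)\le\Delta^g(x)\le C(|v|^2+|n|)$.
\item[(ii)] As $x-z\to0$, we have $\Delta^g(x)\ge(\frac12-o(1))v^\top Hv$. If also $n=0$, then
\[
\Delta^g(x)=(\tfrac12+o(1))\,v^\top Hv=(\tfrac12+o(1))\,|G^{1/2}\nabla g(x)|^2.
\]
Here $H$ and $G$ may be taken from any tuple that tends to $f^\circ$.
\item[(iii)] With $\eta'=\|g-g'\|_{C^2}$ and $\delta=|z-z'|$, we have $\delta\le C\eta'$ and $\sqrt{\Delta^{g'}}\le(1+C\eta')\sqrt{\Delta^g}+C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a small box $O\subset\cX$ that is a neighborhood of $z^\circ$ in $\cX$. For $g$ close to $f^\circ$, three properties hold. Outside $O$, we have $g\le g(z^\circ)-c$. On $O$, the inward derivatives in the non-free coordinates are at most $-c$. On $O$, the free block of $\nabla^2g$ is at most $-cI$. Hence $g$ has a unique maximizer, which lies in $O$ and in the face of $z^\circ$. Since $O$ can be arbitrarily small, regularity is preserved.

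Write $\Delta^g(x)=[g(z)-g(z+v)]+[g(z+v)-g(x)]$. The second bracket is at most $C|n|$, and for $x\in O$ it is at least $c|n|$. Taylor's formula for the first bracket, together with $P\nabla g(z+v)=-Hv+o(|v|)$, gives (i) and (ii).

For (iii), let $e=g'-g$. Since $P\nabla e(z)=P\nabla g'(z)$, we have $c\delta\le|P\nabla e(z)|\le\min\{\eta',C\delta\}$. Thus
\[
|e(x)-e(z)|\le C\delta|v|+\eta'(|v|^2+|n|)\le C\delta\sqrt{\Delta^g(x)}+C\eta'\Delta^g(x).
\]
The claim follows from $\Delta^{g'}(x)=\Delta^{g'}(z)+\Delta^g(x)+e(z)-e(x)$ and $\Delta^{g'}(z)\le C\delta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Openness is part of Lemma~\ref{lem:geometry}. A continuous Gaussian process on a compact metric space almost surely has a unique maximizer if its increments between distinct points have positive variance \citep[Lemma~2.6]{KP}. This applies to each $f_i$ because $\phi$ is injective.

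By compactness, there is a finite-dimensional $\mathcal U\subset\cH_k$ such that $u\mapsto\nabla u(x)$ maps $\mathcal U$ onto $\R^d$ for every $x$. Each $h_j$ is the sum of a standard Gaussian element of $\mathcal U$ and an independent remainder. Condition on the remainders. Since $W$ is invertible, $f$ is then a fixed tuple plus a vector $u$ that has a density on $\mathcal U^K$.

Fix an open face $F$ with projection $P$, a non-free coordinate $l$, and $i\neq j$. The three maps
\[
P\nabla f_i(x),\qquad(P\nabla f_i(x),\partial_lf_i(x)),\qquad(P\nabla f_i(x),P\nabla f_j(x))
\]
are $C^1$ submersions of $(x,u)\in F\times\mathcal U^K$. Their zero sets are $C^1$ manifolds of dimension at most $\dim\mathcal U^K$. Apply Sard's theorem to the projections of these manifolds onto $\mathcal U^K$. It shows that, for almost every $u$, zero is a regular value of each map as a function of $x$.

For the first map, this means that the Hessian along $F$ is nonsingular at every critical point. For the second, and for the third when $\dim F\ge1$, it means that there are no zeros. This proves the almost sure statement.

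For density, apply the same argument to $h_j+\varepsilon\sum_n2^{-n}\zeta_{j,n}e_n$ and let $\varepsilon\to0$. Here the $\zeta_{j,n}$ are independent standard normals, and $(e_n)$ is an orthonormal basis of $\cH_k$ that extends one of $\mathcal U$.
\end{proof}

\subsection{Properties of the program}

If $u\in\cH_k$ and $|u|\le\gamma\sqrt{\Delta_j}$ on $\cX$, then every rule satisfies
\begin{equation}\label{eq:dual0}
|L_ju|\le\|L_j-a\|\,\|u\|_{\cH_k}+\gamma\sum_x\sqrt{\Delta_j(x)}\,|a(x)|.
\end{equation}
One of the two terms on the right is at least $|L_ju|/2$. Therefore
\begin{equation}\label{eq:dual}
V_\tau(g)\ge\min\Big\{\frac{\tau|L_ju|^2}{8\|u\|_{\cH_k}^2},\ \frac{\sigma\sqrt{\tau/2}\,|L_ju|}{\gamma}\Big\}.
\end{equation}

\begin{lemma}\label{lem:bounds}
The ratio $V_\tau(g)/\sqrt\tau$ is nondecreasing in $\tau$. For $g$ near $f^\circ$ and large $\tau$,
\[
c\sqrt\tau\le V_\tau(g)\le\bar V_\tau(g)\le C\tau^p,\qquad p=\frac{2+\theta}{3+2\theta}<\frac23.
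\]
\end{lemma}

\begin{proof}
Monotonicity is immediate from \eqref{eq:program}. For the lower bound, take a client $j$ with a free coordinate $l$. By Assumption~\ref{as:kernel} and compactness, there is $u$ with $\|u\|_{\cH_k}\le C$, $u(z_j)=0$ and $\partial_lu(z_j)=1$. Then $|u(x)|\le C|x-z_j|\le C\sqrt{\Delta_j(x)}$ and $|L_ju|\ge c$, so \eqref{eq:dual} applies.

For the upper bound, use central differences of step $\lambda$ in the free coordinates of each $z_i$. This rule has $\|L_j-a\|\le C\lambda^{1+\theta}$ and $\sum_x|a(x)|\le C/\lambda$. Take $\lambda=\tau^{-1/(6+4\theta)}$.
\end{proof}

\begin{lemma}\label{lem:free}
$\bar V_\tau(g)=(1+o(1))V_\tau(g)$.
\end{lemma}

\begin{proof}
For Mat\'ern kernels this follows from Theorem~\ref{thm:kernels}(a), whose proof uses only Lemma~\ref{lem:geometry}. So let $\theta=1$, and put
\[
V=V_\tau(g),\qquad A=V/\sqrt\tau,\qquad r_1=\tau^{-0.16},\qquad r_2=\tau^{-0.15}.
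\]
Then $V\le C\tau^{0.6}$, $A\ge c$, and $\tau^{-1/6}\ll r_1\ll r_2$. Fix $j$ and write $z=z_j$. Take a rule $a$ within $1$ of the $j$th infimum in $V$, so that $\sum_x\sqrt{\Delta_j}|a|\le CA$.

Keep the atoms with $\sqrt{\Delta_j(x)}>r_1$. At these points $\psi_j=(1+o(1))\sqrt{\Delta_j}$.

Now consider an atom with $\zeta:=\sqrt{\Delta_j(x)}\le r_1$. Write $x=z+v+n$ as in Lemma~\ref{lem:geometry}, so that $|v|\le C\zeta$ and $|n|\le C\zeta^2$. Taylor's formula gives
\[
\phi(x)=\phi(z)+D\phi(z)v+\tfrac12D^2\phi(z)(v,v)+D\phi(z)n+\cO(\zeta^3).
\]
With $\bar v=v/|v|$ and $\bar n=n/|n|$, replace $\phi(x)$ in the rule by
\begin{align*}
\phi(z)&+\frac{|v|}{2r_1}\big[\phi(z+r_1\bar v)-\phi(z-r_1\bar v)\big]\\
&+\frac{|v|^2}{2r_2^2}\big[\phi(z+r_2\bar v)-2\phi(z)+\phi(z-r_2\bar v)\big]
+\frac{|n|}{r_2^2}\big[\phi(z+r_2^2\bar n)-\phi(z)\big],
\end{align*}
omitting the terms with $v=0$ or $n=0$. All these points lie in $\cX$ for large $\tau$. The error of the replacement is $\cO(\zeta^3+\zeta r_1^2+\zeta^2r_2)=\cO(\zeta r_1r_2)$.

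By Lemma~\ref{lem:geometry}(ii), the $\psi_j$-weighted mass of the first difference is $(1+o(1))\sqrt{v^\top H_jv/2}\le(1+o(1))\zeta$. The weighted mass of the other two differences, away from $z$, is $\cO(\zeta^2/r_2)=o(\zeta)$. The new rule $a'$ therefore satisfies
\[
\sum_{x\ne z}\psi_j|a'|\le(1+o(1))\sum_x\sqrt{\Delta_j}\,|a|,\qquad
\tau\|a-a'\|^2\le CV^2r_1^2r_2^2\le CV\tau^{-0.02}.
\]

It remains to bound the cost of the atom at $z$. Every other atom of $a'$ has $\psi_j\ge cr_1$, so their total mass is at most $CA/r_1$. Hence
\[
|a'(z)|\,\|\phi(z)\|_{\cH_k}\le\|L_j\|+\|L_j-a'\|+CA/r_1\le CA/r_1.
\]
Since $\|\phi(z)\|_{\cH_k}\ge c$, this atom costs at most $CV\tau^{-1/6}/r_1=o(V)$. Thus $J_{j,\tau}(a';\psi_j)\le J_{j,\tau}(a;\sqrt{\Delta_j})+o(V)$, and summing over $j$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:stable}
Suppose that $\|g-g'\|_{C^2}=\cO(\eta)$ and $T^{1/4}\le\tau\le T$. With $\delta=\max_i|z_i-z_i'|$,
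\[
\bar V_\tau(g')\le(1+o(1))V_\tau(g)+C\epsilon\tau\delta^2.
\]
\end{lemma}

\begin{proof}
Primes denote quantities computed from $g'$. Take a rule $a$ within $1$ of the $j$th infimum in $\bar V:=\bar V_\tau(g)$. Let $\Pi$ be block diagonal with blocks $(G_i')^{1/2}H_i^{1/2}$. Its operator norm is at most $1+o(1)$, and
\[
(L_j'-\Pi L_j)u=\big(w_{ij}(G_i')^{1/2}[\nabla u(z_i')-\nabla u(z_i)]\big)_{i\le K}.
\]
Up to an error of norm $C\delta^{1+\theta}$, this is a combination of second derivatives at the $z_i$ in free coordinates, with coefficients $\cO(\delta)$. Replace these derivatives by second differences of step $\eta$. Since $\delta\le C\eta$ and $\eta^\theta=\epsilon$, we obtain a rule $a''$ with
\[
\|L_j'-\Pi L_j-a''\|\le C\epsilon\delta,\qquad\sum_x|a''(x)|\le C\delta\eta^{-2}.
\]

Use the rule $\Pi a+a''$ for $g'$. Lemma~\ref{lem:geometry}(iii) gives $\psi_j'\le(1+C\eta+C\delta\tau^{1/6})\psi_j$. Combined with $(x+y)^2\le(1+\epsilon)x^2+(1+1/\epsilon)y^2$, this yields
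\[
\bar V_\tau(g')\le(1+o(1))\bar V+C\big(\epsilon\tau\delta^2+\delta\tau^{1/6}\bar V+\sqrt\tau\,\delta\eta^{-2}\big).
\]
By the inequality of arithmetic and geometric means, the last two terms in parentheses sum to at most
\[
2\epsilon\tau\delta^2+\epsilon^{-1}\tau^{-2/3}\bar V^2+\epsilon^{-1}\eta^{-4}.
\]
Both $1/\epsilon$ and $1/\eta$ are powers of $\log T$. By Lemma~\ref{lem:bounds}, the last two terms here are therefore $o(\bar V)$. Lemma~\ref{lem:free} completes the proof.
\end{proof}

\subsection{The pilot}

\begin{lemma}\label{lem:pilot}
Let $\cE=\{\|\tilde h-h\|_{C^2}\le\eta\}$. In both models, and uniformly over admissible instances in (F), $\E\|\tilde h-h\|_{C^2}=o(\eta)$ and $\bP(\cE^c)\le1/T$ for large $T$. In model (B), for every Borel set $\cA$ there are events $\cA_T$, determined by the pilot, such that $\bP(\cA_T\triangle\{h\in\cA\})\to0$.
\end{lemma}

\begin{proof}
Each local interpolant reproduces quadratics. On its block, its derivatives of order $q\le2$ thus differ from those of $u$ by at most $CN^{q-2-\theta/2}\|u\|_{C^{2,\theta/2}}$. The partition of unity has derivatives of order $q$ bounded by $CN^q$. By the Leibniz rule,
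\begin{equation}\label{eq:interp}
\|I_Nu-u\|_{C^2}\le CN^{-\theta/2}\|u\|_{C^{2,\theta/2}},\qquad\|I_Ny\|_{C^2}\le CN^2\max|y|.
\end{equation}
The norm $\|h_j\|_{C^{2,\theta/2}}$ is bounded in (F). In (B), it has Gaussian tails by the theorems of Kolmogorov and Fernique. We also have $N^{-\theta/2}\le\eta/\ell^2$, and each of the polylogarithmically many sample means has standard deviation at most $\sigma T^{-1/6}$. This proves the first two claims.

Bounded continuous functions are dense in $L^1$ of the prior, and $\tilde h\to h$ in probability. Hence $\bP(h\in\cA\mid\text{pilot})-\1_\cA(h)\to0$ in $L^1$. Let $\cA_T$ be the event that this conditional probability exceeds $1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The clients send at most $K(N+1)^d+SK^2d$ scalars in $S+1$ rounds, which gives the communication bound. To bound the regret, we let the epochs run to completion even if they pass time $T$. This can only increase the regret. Let $\cF_s$ denote the history at the end of epoch $s$, where the pilot is epoch $0$.

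\subsection{The expected cost of one epoch}

Define
\[
e_s=\sum_j(\hat L_j-L_jh_j),\qquad
\hat V_s=\Big(1+\frac{\eta^2}{\sigma^2}\Big)\sum_jJ_{j,\tau_s}(a_j;\psi_j)+\sum_j\max\psi_j^2,
\]
\[
Y_s=\frac{\1_\cE}{\hat V_s}\Big(\sum_{j,n}\psi_j(X_{j,n})^2+\frac{\tau_s}2|e_s|^2\Big).
\]
Set $Y_s=0$ if epoch $s$ is not run. We claim that, in both models,
\begin{equation}\label{eq:Y}
\E[Y_s\mid\cF_{s-1}]\le1.
\end{equation}

Condition first on both $\cF_{s-1}$ and $h$. The errors $\hat L_j-L_jh_j$ are then independent, with means $(L_j-a_j)(\mu_j-h_j)$. On $\cE$, the total variance of the $j$th error is at most $(\sigma^2+\eta^2)\sum_x|a_j|^2/\xi_j$. The expectation of $\sum_n\psi_j(X_{j,n})^2$ is at most $\sum_x\xi_j\psi_j^2+\max\psi_j^2$.

It remains to bound the squared bias $|\sum_j(L_j-a_j)(\mu_j-h_j)|^2$. In (F), it is at most $\sum_j\|L_j-a_j\|^2$, by Cauchy--Schwarz and $\sum_jB_j^2=1$. In (B), its expectation given $\cF_{s-1}$ satisfies the same bound. Indeed, the $h_j-\mu_j$ are conditionally independent and centered, with covariances dominated by $k$. The equality case of \eqref{eq:amgm} now gives \eqref{eq:Y}.

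\subsection{A pathwise recursion}

In (F), let $f^\circ$ be the limit of $f=Wh^T$. In (B), fix a regular $h$ and let $f^\circ=f$. Work on $\cE$. By \eqref{eq:tilt}, every surrogate is within $C\eta$ of $f$ in $C^2$, so all epochs are run when $T$ is large.

Let $z_i^{(s)}$ be the maximizers of $g^{(s)}$, and put
\[
\delta_s=\max_i|z_i^{(s)}-x_i^*|,\qquad U_s=(\text{regret in epoch }s)+\tau_s\sum_i\Delta_i^f(z_i^{(s)}).
\]
Then $R_T\le\sum_{s=0}^SU_s$ and $\tau_s\delta_s^2\le CU_s$. Also $U_0\le T^{1/3}\ell^{\cO(1)}=o(V_T(f))$.

\emph{Regret in the epoch.} Since $\psi_j^2\ge\tau_s^{-1/3}$, Lemma~\ref{lem:bounds} gives
\[
n_j\le1+\tau_s^{1/3}\sum_x\xi_j\psi_j^2\le C\tau_s^{p+1/3}\le\epsilon^2\tau_s.
\]
Lemma~\ref{lem:geometry}(iii) gives $\Delta_j^f\le(1+o(1))\psi_j^2+C\delta_{s-1}^2/\epsilon$, and a waiting step costs at most $C\delta_{s-1}^2$. The regret in epoch $s$ is therefore at most
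\[
(1+o(1))\sum_{j,n}\psi_j(X_{j,n})^2+C\epsilon\tau_s\delta_{s-1}^2.
\]

\emph{The new maximizers.} The vector $b=\nabla(f_i-\tilde f_i)(z_i^{(s-1)})$ is feasible in \eqref{eq:tilt}. Projection onto a convex set is nonexpansive, so
\[
\big|G_i^{1/2}\nabla(g_i^{(s)}-f_i)(z_i^{(s-1)})\big|\le|e_{s,i}|,
\]
where $e_{s,i}$ is the $i$th block of $e_s$. The Hessian of $g_i^{(s)}-f_i$ has norm at most $\eta$, and $G_i^{1/2}\nabla g_i^{(s)}(z_i^{(s)})=0$. Hence
\[
\big|G_i^{1/2}\nabla f_i(z_i^{(s)})\big|\le|e_{s,i}|+C\eta\big(|z_i^{(s)}-x_i^*|+\delta_{s-1}\big).
\]
By Lemma~\ref{lem:geometry}, the left side equals $(1+o(1))(2\Delta_i^f(z_i^{(s)}))^{1/2}$ and is at least $c|z_i^{(s)}-x_i^*|$. We absorb the term $C\eta|z_i^{(s)}-x_i^*|$, square, and use $\eta\le\epsilon$ to get
\[
\sum_i\Delta_i^f(z_i^{(s)})\le(\tfrac12+o(1))|e_s|^2+C\epsilon\delta_{s-1}^2.
\]

\emph{Combining the bounds.} The two estimates give $U_s\le(1+o(1))Y_s\hat V_s+C\epsilon\tau_s\delta_{s-1}^2$. By Lemmas~\ref{lem:stable} and~\ref{lem:bounds},
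\[
\hat V_s\le(1+o(1))\,\ell^{(s-S)/2}V_T(f)+C\epsilon\tau_s\delta_{s-1}^2.
\]
Finally, $\epsilon\tau_s\delta_{s-1}^2\le C\ell^{-3}U_{s-1}$. Therefore, uniformly in $s$,
\begin{equation}\label{eq:rec}
U_s\le(1+o(1))\,Y_s\,\ell^{(s-S)/2}V_T(f)+C\ell^{-3}(1+Y_s)U_{s-1}.
\end{equation}

\subsection{Summing over the epochs}

In (F), the variable $\1_\cE U_{s-1}$ is $\cF_{s-1}$-measurable. Take expectations in \eqref{eq:rec}, use \eqref{eq:Y}, and sum over $s$. This gives
\[
(1-C\ell^{-3})\sum_{s=0}^S\E[\1_\cE U_s]\le(1+o(1))V_T(f).
\]
The event $\cE^c$ contributes $\cO(1)$ to $\E R_T$, which proves (a).

In (B), the constants and the $o(1)$ terms in \eqref{eq:rec} depend on the outcome only through $h$. By \eqref{eq:Y},
\[
\bP\big(\max_sY_s>\ell^2\big)\le S\ell^{-2}\to0,\qquad\E\sum_{s<S}\ell^{(s-S)/2}Y_s\to0.
\]
Summing \eqref{eq:rec} thus gives $R_T/V_T(f)\le Y_S+o_\bP(1)$ on $\{h\in\cA\}$. With the events $\cA_T\in\cF_0$ of Lemma~\ref{lem:pilot}, bounded convergence and \eqref{eq:Y} yield
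\[
\E\big[\1_\cA(h)\min\{R_T/V_T(f),m\}\big]\le\E[\1_{\cA_T}Y_S]+o(1)\le\bP(h\in\cA)+o(1).
\]
This proves (b). \qed

\section{Proof of Theorem~\ref{thm:kernels}}\label{app:kernels}

\subsection{Mat\'ern kernels}

We first check that the limit is finite and positive. Let $b$ be a finite difference formula in the free coordinates that agrees with $D_i$ on polynomials of degree at most $\lceil\nu\rceil$. The transform of $D_i-b$ is $\cO(|\omega|^{\nu+1})$ at zero and $\cO(|\omega|)$ at infinity, so $\Gamma_i<\infty$. If $\Gamma_i=0$, then Fatou's lemma along a minimizing sequence gives $\|D_i\|_0=0$, so $G_i=0$. By regularity, some $G_i$ is nonzero, and $\Delta_j(x_i^*)>0$ for that $i$ and every $j\ne i$.

Now let $g\to f$, and let $z_i\to x_i^*$ be the maximizers of $g$. The tangent cone at $z_i$ is $\cC_i$. We may take the matrices $G_i$ in $L_j$ to be those of $f$. Indeed, each version of $L_j$ is obtained from the other by a block matrix of norm $1+o(1)$, so the values change by a factor $1+o(1)$. We may also allow rules to be finite vector measures on $\cX$. Since $\phi$ and the weights are continuous, lumping a measure over a fine partition shows that the infima do not change.

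For a pair $(i,j)$ and a number $\Delta>0$, define $\lambda\to0$ and $F_{ij}$ by
\[
\lambda^{2\nu-1}=\frac{\sigma\sqrt{2\Delta}}{w_{ij}\sqrt T},\qquad
F_{ij}=Tw_{ij}^2\lambda^{2\nu-2}=\frac{\sigma\sqrt{2T\Delta}\,w_{ij}}\lambda=T^\beta w_{ij}^{2\beta}(2\sigma^2\Delta)^{1-\beta}.
\]
For a functional $M$, put $M^\lambda u=\lambda^{-1}M(u(z_i+\lambda\,\cdot))$. The $i$th block of $L_j$ is then $w_{ij}D_i^\lambda$. Functionals supported in $\cX$ satisfy $\|M\|^2=\int|\hat M|^2\rho$, and we use this formula as the definition for other functionals. A change of variables gives
\begin{equation}\label{eq:scale}
\|M^\lambda\|^2=\lambda^{2\nu-2}c_k\int|\hat M(\omega)|^2(\kappa^2\lambda^2+|\omega|^2)^{-\nu-d/2}d\omega.
\end{equation}

\emph{Upper bound on $\bar V_T(g)$.} For each pair $(i,j)$, including $i=j$, fix $\Delta>\Delta_j^f(x_i^*)$. Fix also a measure $b$ on $\cC_i$ such that $M=D_i-b$ has $\|M\|_0<\infty$. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ near $x_i^*$. Choose its support so small that, eventually, $\psi_j^2\le\Delta$ on $\cX\cap\operatorname{supp}\chi$ and $(z_i+\cC_i)\cap\operatorname{supp}\chi\subset\cX$.

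Let the $i$th block of client $j$'s rule be $u\mapsto w_{ij}b^\lambda(\chi u)$. It adds at most $F_{ij}|b|(\cC_i)$ to the second term of $J_{j,T}$. Its residual is $u\mapsto w_{ij}M^\lambda(\chi u)$.

On the Fourier side, multiplication by $\chi$ is convolution with a Schwartz function, and it has norm at most $1$ on $L^2$. The mean value theorem gives
\[
\big|\rho^{1/2}(\omega)-\rho^{1/2}(\omega')\big|\le C(1+|\omega-\omega'|)^C\frac{\rho^{1/2}(\omega')}{1+|\omega'|}.
\]
Commuting $\rho^{1/2}$ with the convolution and applying Young's inequality, we obtain
\[
\|M^\lambda(\chi\,\cdot)\|\le\|M^\lambda\|+C\Big(\int\frac{|\widehat{M^\lambda}(\omega)|^2\rho(\omega)}{(1+|\omega|)^2}\,d\omega\Big)^{1/2}\le\lambda^{\nu-1}\big(\|M\|_0+o(1)\big).
\]
The last step uses the change of variables in \eqref{eq:scale} and dominated convergence. The pair therefore contributes at most $F_{ij}(\frac12\|M\|_0^2+|b|(\cC_i)+o(1))$. Optimize over $b$ and let $\Delta\downarrow\Delta_j^f(x_i^*)$. This bounds $\limsup T^{-\beta}\bar V_T(g)$ by the stated sum.

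\emph{Lower bound on $V_T(g)$.} Fix $j$ and take a rule within $1$ of the $j$th infimum. For each $i\ne j$ with $G_i\neq0$, fix $0<\Delta<\Delta_j^f(x_i^*)$. Choose disjoint balls $O_i$ around these $x_i^*$ on which eventually $\Delta_j^g\ge\Delta$.

Write the $i$th block of the rule as $w_{ij}b_T^\lambda$, where $b_T$ is a measure on $\cC_i$. The objective is at least the sum over these $i$ of $F_{ij}(\frac12E_T^2+m_T)$, where
\[
E_T=\lambda^{1-\nu}\|(D_i-b_T)^\lambda\|,\qquad m_T=|b_T|\big((O_i-z_i)/\lambda\big).
\]
By the upper bound, $E_T$ and $m_T$ are bounded. The sets $(O_i-z_i)/\lambda$ exhaust $\R^d$. Hence every subsequence has a further subsequence along which $E_T\to E$, $m_T\to m$, and $b_T$ converges vaguely to a measure $b$ on $\cC_i$ with $|b|(\cC_i)\le m$.

Fix $\varsigma>0$ and consider the Hilbert norm $(c_k\int|\hat M|^2(\varsigma+|\omega|^2)^{-\nu-d/2})^{1/2}$. By \eqref{eq:scale}, $D_i-b_T$ eventually has norm at most $E_T$. It converges to $D_i-b$ in the sense of distributions, so weak lower semicontinuity bounds the norm of $D_i-b$ by $E$. Letting $\varsigma\downarrow0$ gives $\|D_i-b\|_0\le E$. Thus $\frac12E^2+m\ge\Gamma_i$.

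Let $\Delta\uparrow\Delta_j^f(x_i^*)$ and sum over $i$ and $j$. Together with $V_T\le\bar V_T$, this proves (a).

\subsection{The Squared Exponential kernel}

Let $k(x,y)=c_k\exp(-|x-y|^2/(2\varrho^2))$.

\emph{Upper bound.} We have $\|\partial_l^n\phi\|_{\cH_k}^2=c_k\varrho^{-2n}(2n-1)!!\le C^nn!$. Consider the segment of $\cX$ through $x_i^*$ in a free direction $l$. On this segment, $\phi$ differs from its Taylor polynomial of degree $n$ at $x_i^*$ by at most $C^n/\sqrt{n!}$.

Bernstein's inequality states that $|q'(x)|\le n\sup_{[0,1]}|q|/\sqrt{x(1-x)}$ for polynomials $q$ of degree at most $n$. By the Hahn--Banach theorem, some measure on the segment with mass at most $Cn$ reproduces the derivative at $x_i^*$ of all such polynomials. Combining these measures gives
\[
V_T(f)\le Tn^2C^n/n!+Cn\sqrt T.
\]
Take $n=\lceil2\log T/\log\log T\rceil$.

\emph{Lower bound.} Take $i$ with a free coordinate $l$, and take $j\ne i$. Write $2x_{i,l}^*-1=\cos\vartheta$. The Chebyshev polynomial of degree $n$ has derivative $n\sin(n\vartheta)/\sin\vartheta$ at $\cos\vartheta$, and $|\sin\vartheta|\le|\sin n\vartheta|+|\sin(n+1)\vartheta|$. So the Chebyshev polynomial $q$ for $[0,1]$, of degree either $n$ or $n+1$, satisfies $|q|\le1$ and $|q'(x^*_{i,l})|\ge n$. The absolute values of its coefficients sum to at most $C^n$. Put
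\[
u(x)=e^{-|x|^2/(2\varrho^2)}\,|x-x_j^*|^2\,q(x_l).
\]
Then $|u|\le C\sqrt{\Delta_j}$. Since $x_i^*\ne x_j^*$, we also have $|L_ju|\ge cn$ for large $n$.

The functions $\sqrt{c_k}\,e^{-|x|^2/(2\varrho^2)}(x/\varrho)^{\mathbf n}/\sqrt{\mathbf n!}$, indexed by multi-indices $\mathbf n$, have norm at most $1$ in $\cH_k$, as is seen by expanding $e^{x\cdot y/\varrho^2}$. Hence $\|u\|_{\cH_k}\le C^n\sqrt{(n+3)!}$. For $n=\lfloor\log T/(8\log\log T)\rfloor$, this is eventually at most $T^{1/8}$. Then \eqref{eq:dual} gives $V_T(f)\ge cn\sqrt T$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The RKHS model}

Let $f^\circ=f=Wh$ and $v=V_T(f)/(K^2d)$. Each of the $K^2d$ scalar coordinates of $L_1,\dots,L_K$ defines a scalar version of the infimum in \eqref{eq:program}. Stacking scalar rules shows that these infima sum to at least $V_T(f)$. One of them is therefore at least $v$. Suppose that it belongs to block $i$ of $L_j$, and let $\varphi\in\cH_k$ represent that coordinate.

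\emph{The alternative instance.} The set
\[
\mathcal S=\Big\{\sum_xa(x)\phi(x):\ a\text{ a scalar rule},\ \sigma\sqrt{2T}\sum_x\sqrt{\Delta_j}\,|a|\le v/2\Big\}
\]
is convex and symmetric, and its distance from $\varphi$ is at least $\sqrt{v/T}$. Hence some unit vector $u_0$ satisfies $\langle\varphi,u_0\rangle\ge\sqrt{v/T}+\sup_{\mathcal S}\langle\cdot,u_0\rangle$. Scaling it down gives $u$ with
\[
\|u\|_{\cH_k}\le1,\qquad\langle\varphi,u\rangle=\sqrt{v/T}\ge\sup_{\mathcal S}\langle\cdot,u\rangle.
\]
Testing the last inequality on rules with a single atom gives
\begin{equation}\label{eq:hidden}
u(x)^2\le8\sigma^2\Delta_j(x)/v\qquad\text{for all }x\in\cX.
\end{equation}
Let $h'$ be obtained from $h$ by adding $ru$ to $h_j$, and let $f'=Wh'$. The instance $h'$ is admissible.

By \eqref{eq:hidden} and Lemma~\ref{lem:bounds}, $\sup|u|\le CT^{-1/4}$. So \eqref{eq:interp} gives $\|u\|_{C^2}=o(\eta)$. Applying \eqref{eq:dual0} to a near-optimal rule gives $|L_ju|^2\le CV_T(f)/T$. The blocks of $rL_ju$ are the vectors $G_{i'}^{1/2}\nabla f'_{i'}(x_{i'}^*)$ for $i'\le K$. By Lemma~\ref{lem:geometry}, each maximizer thus moves by at most $C\sqrt{V_T(f)/T}$. Lemma~\ref{lem:stable} then yields
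\begin{equation}\label{eq:alt}
V_T(f')\le(1+o(1))V_T(f).
\end{equation}

\emph{Separation.} The $i$th block of $rL_ju$ has norm at least $r\sqrt{v/T}$. By Lemma~\ref{lem:geometry}(ii), the maximizer $z'$ of $f_i'$ satisfies
\[
(z'-x_i^*)^\top H_i(z'-x_i^*)\ge(1-o(1))\,r^2v/T.
\]
Any minimizer of $\Delta_i^f+\Delta_i^{f'}$ tends to $x_i^*$, so the same lemma applies there to both terms. For large $T$, it gives
\[
\min_x\big(\Delta_i^f+\Delta_i^{f'}\big)(x)\ge(\tfrac14-o(1))(z'-x_i^*)^\top H_i(z'-x_i^*)\ge\frac{r^2v}{5T}.
\]
On every trajectory, the regrets under $h$ and $h'$ thus sum to at least $r^2v/5$.

\emph{Change of measure.} If $\E_hR_T\ge v/4$, take $h^T=h$; this suffices because $r\le1$. Otherwise, the chain rule and \eqref{eq:hidden} give
\[
\mathrm{KL}(\bP_h\|\bP_{h'})=\frac{r^2}{2\sigma^2}\,\E_h\sum_tu(x_{j,t})^2\le\frac{4r^2\,\E_hR_T}v\le1.
\]
The Bretagnolle--Huber inequality states that $\int\min\{d\bP_h,d\bP_{h'}\}\ge\frac12e^{-\mathrm{KL}}$. Hence $\E_hR_T+\E_{h'}R_T\ge r^2v/(10e)$. Let $h^T$ be the instance with the larger expected regret. Since $20e<55$, part (a) follows from \eqref{eq:alt}.

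\subsection{The GP model}

For the analysis only, generate a pilot with independent noise in addition to the run of the policy. Let $\cF$ be generated by all these data. Put $\mu=\E[h\mid\cF]$ and $g=W\mu$. By Jensen's inequality and Lemma~\ref{lem:pilot},
\[
\E\|\mu-h\|_{C^2}\le2\,\E\|\tilde h-h\|_{C^2}=o(\eta).
\]
On $\{h\in\cA\}$, outside an event of vanishing probability, the lemmas of Appendix~\ref{app:prelim} therefore apply to $f$ and $g$ with $f^\circ=f$. The $o_\bP$ statements below refer to the event $\{h\in\cA\}$.

\emph{Decomposing the regret.} When $g$ is regular, compute $z_i$, $G_i$ and $L_j$ from $g$. These quantities are $\cF$-measurable, and $\sum_jL_j\mu_j=0$. Define
\[
Q=\frac T2\sum_i\big|G_i^{1/2}\nabla f_i(z_i)\big|^2=\frac T2\Big|\sum_jL_j(h_j-\mu_j)\Big|^2,\qquad
Z=\sum_{i,t}\big(f_i(z_i)-f_i(x_{i,t})\big).
\]
By Lemma~\ref{lem:geometry}(ii),
\begin{equation}\label{eq:split}
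R_T=Z+T\sum_i\Delta_i^f(z_i)=Z+(1+o_\bP(1))Q.
\end{equation}
By conditional independence of the $h_j$,
\[
\Lambda:=\E[Q+Z\mid\cF]=\sum_j\Big(\frac T2\E\big[|L_j(h_j-\mu_j)|^2\mid\cF\big]+\sum_t\Delta_j^g(x_{j,t})\Big).
\]
Both $Q$ and $Z$ have conditional means in $[0,\Lambda]$.

\emph{Comparison with the program.} Let $\xi_j(x)$ count the observations of $h_j$ at $x$, including those of the pilot. For a fixed design and a fixed $L_j$, the posterior mean of $L_jh_j$ is some rule $a$ applied to the sample means. The total posterior variance equals the mean squared error of that estimator, so
\[
\E\big[|L_j(h_j-\mu_j)|^2\mid\cF\big]=\|L_j-a\|^2+\sigma^2\sum_x|a(x)|^2/\xi_j(x).
\]
The posterior covariance is the same function of the design whether or not the design is adaptive. This identity thus holds for the realized $\xi_j$ and $L_j$. Now apply \eqref{eq:amgm} with $\psi=(\Delta_j^g)^{1/2}$, subtract the pilot queries, and use Lemma~\ref{lem:bounds}:
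\[
\Lambda\ge V_T(g)-K(N+1)^d\lceil T^{1/3}\rceil\max_{j,x}\Delta_j^g(x)=(1-o_\bP(1))V_T(g).
\]

By Markov's inequality, $Q/\Lambda$ is bounded in probability. Lemma~\ref{lem:geometry} gives $T\max_i|z_i-x_i^*|^2\le CQ$. So Lemma~\ref{lem:stable} with $g'=f$ yields
\[
V_T(f)\le(1+o_\bP(1))V_T(g)+C\epsilon Q\le(1+o_\bP(1))\Lambda.
\]
Put $Y=(Q+Z)/\Lambda$. By \eqref{eq:split} and $R_T\ge0$, we obtain for every fixed $m$ that
\begin{equation}\label{eq:ratio}
\min\{R_T/V_T(f),m\}\ge\min\{Y^+,m\}-o_\bP(1).
\end{equation}

\emph{Uniform integrability.} We have $\E[Y\mid\cF]=1$, and it remains to show that rare events do not carry this mean. Take $\cA_T$ from Lemma~\ref{lem:pilot} and define
\[
\cD_T=\cA_T\cap\{g\text{ regular},\ \Lambda>0\}\cap\{\bP(Z<-2Q\mid\cF)\le0.1\}\in\cF.
\]
By \eqref{eq:split} and $R_T\ge0$, the probability that $h\in\cA$ and $Z<-2Q$ tends to zero. Markov's inequality then gives $\bP(\cD_T\triangle\{h\in\cA\})\to0$.

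On $\cD_T$ we have $\bP(Q>10\Lambda\mid\cF)\le0.1$, and so $\bP(Z<-20\Lambda\mid\cF)\le0.2$. Given $\cF$, the variable $Z$ is Gaussian with mean at most $\Lambda$. Its standard deviation is therefore at most $25\Lambda$. Also $\E[Q^2\mid\cF]\le3\Lambda^2$, because $Q$ is the squared norm of a centered Gaussian vector. Hence $\E[Y^2\mid\cF]\le C_0$ on $\cD_T$, for an absolute constant $C_0$.

Since $(y-m)^+\le y^2/m$, inequality \eqref{eq:ratio} and bounded convergence give
\[
\E\big[\1_\cA(h)\min\{R_T/V_T(f),m\}\big]\ge\E\big[\1_{\cD_T}\min\{Y,m\}\big]-o(1)\ge\Big(1-\frac{C_0}m\Big)\bP(h\in\cA)-o(1).
\]
This proves the first claim of (b).

If the second claim failed, there would be $c<1$, $T_0$, and a set $\cA$ of regular instances with positive probability on which $\E[R_T\mid h]\le cV_T(f)$ for all $T\ge T_0$. That contradicts the first claim. \qed

\end{document}
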